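\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toP}{\stackrel{\mathrm{P}}{\to}}
\newcommand{\est}{\hat{\theta}_n}

\title{Consistency of the Variance Plot Estimator:\\ Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance plot estimates the memory of a time series by a log-log regression of empirical block variances on the block length. The main theorem of Oesting, Rapp and Spodarev (arXiv:2204.05608) asserts that it is consistent under stationarity and second-order assumptions alone. We show that this theorem is false as stated, so it cannot be proved at full strength. No estimator is consistent on that class, and the variance plot fails even for a mixing series with moments of all orders.

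We then give a short proof of a corrected theorem. It needs an additional assumption, which holds for linear processes with independent or ergodic martingale difference innovations and for the subordinated Gaussian series treated by those authors. In return, the block lengths may tend to infinity at any rate $o(n)$. The proof rests on the subadditivity of the empirical spread of block sums, which turns convergence at single block lengths into uniform convergence without any rates.
\end{abstract}

\section{Introduction}

A stationary finite-variance time series $X=\{X(k),k\in\Z\}$ has memory parameter $d$ if its autocovariance function satisfies
\begin{align}\label{eq:gamma}
\gamma(k)\sim c_\gamma k^{2d-1},\quad k\to\infty,\qquad c_\gamma\neq0,\quad d\in(-1/2,1/2)\setminus\{0\}.
\end{align}
The case $d>0$ is called long range dependence (LRD). Stationarity is meant in the strict sense throughout. Under \eqref{eq:gamma}, the variance of the mean of $l$ consecutive observations decays like a power $l^\theta$, and LRD corresponds to $\theta>-1$. The variance plot estimator $\est$ is the slope of a log-log regression of estimates of this variance on $l$, over a window $n_1\le l\le n_2$.

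Estimators of this type were studied by \citet{TT97} and, for Gaussian series, by \citet{GRS99}. The main result of \citet{ORS}, their Theorem~3, states that $\est$ is consistent for every stationary non-deterministic series that has a spectral density and satisfies \eqref{eq:gamma}. Their window is $[n^\delta,mn^\delta]$, with $\delta$ below a bound that depends on $\theta$. Their argument combines the Wold decomposition, moment bounds of \citet{KN11} and a union bound over the window.

That statement is false, and a coin toss between two fractional Gaussian noises refutes it (Theorem~\ref{thm:false}). Adding ergodicity and moment assumptions does not repair it (Theorem~\ref{thm:mixing}). Our positive result, Theorem~\ref{thm:main}, therefore cannot cover all the series in the original statement. It covers three classes: linear processes with martingale difference innovations, subordinated Gaussian processes, and series obeying a fourth-order cumulant bound. The first two need only second moments. For all three, every $\delta\in(0,1)$ is allowed, so the window can be chosen without knowing $\theta$.

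The simplification comes from one deterministic inequality. The distance of the vector of block sums from the constant vectors is subadditive in the block length. Hence, if the block variance is estimated well at most lengths, it is estimated well at every length in the window. What remains is a law of large numbers at a single block length, for which no rate is needed.

Section~\ref{sec:prelim} fixes the notation and the models. Section~\ref{sec:cons} refutes the original statement and states the corrected one. Section~\ref{sec:mixing} presents the mixing counterexample, and Section~\ref{sec:disc} compares our arguments with earlier work. Theorems~\ref{thm:main} and~\ref{thm:mixing} are proved in Appendices~\ref{app:main} and~\ref{app:mixing}.

\section{Preliminaries}\label{sec:prelim}

This section collects the second-order facts, the models and the estimator. The letter $C$ denotes constants that may change from line to line.

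\subsection{Long Range Dependence}

Let $v_l$ be the variance of the mean $\bar X_l$ of $X(1),\dots,X(l)$, so that
\begin{align}\label{eq:v}
l^2v_l=\sum_{j=0}^{l-1}\sum_{|k|\le j}\gamma(k).
\end{align}
Assume \eqref{eq:gamma}. If $d<0$ and $\sum_{k\in\Z}\gamma(k)>0$, the inner sum has a positive limit, and we put $\theta=-1$. Otherwise the inner sum is asymptotic to $c_\gamma j^{2d}/d$, and we put $\theta=2d-1$. In both cases $v_l\sim c_vl^\theta$ with $c_v>0$, and $\theta\ge2d-1$. Thus \eqref{eq:gamma} implies the following weaker condition:
\begin{align}\label{eq:R}
v_l\text{ is regularly varying with index }\theta\in(-2,0),\quad\text{and}\quad\gamma(k)=O(v_k).
\end{align}
Regular variation means that $v_l>0$ eventually and $v_{\lceil tl\rceil}/v_l\to t^\theta$ for each $t>0$. It implies Potter's bound \citep[Theorem~1.5.6]{BGT}: for all large $l$,
\begin{align}\label{eq:potter}
v_k\le C(l/k)^{|\theta|/2}\,v_l,\qquad k\ge l.
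\end{align}
Under \eqref{eq:gamma}, this bound is immediate.

A stationary series with spectral density $f$ is non-deterministic, i.e.\ has a positive linear prediction error, iff $\int_{-\pi}^{\pi}\log f>-\infty$ \citep[\S5.8]{BD91}.

\begin{Definition}
Let $\mathcal C$ be the class of stationary, non-deterministic, finite-variance time series that have a spectral density and satisfy \eqref{eq:gamma}.
\end{Definition}

For example, unit-variance fractional Gaussian noise (fGN) with Hurst index $H\in(0,1)\setminus\{1/2\}$ has $v_l=l^{2H-2}$ and $\gamma(k)\sim H(2H-1)k^{2H-2}$. Its spectral density is at least a positive multiple of $|\lambda|^{1-2H}$ \citep[Proposition~2.8.1]{PT17}. So it belongs to $\mathcal C$, with $\theta=2H-2$.

\subsection{Linear and Subordinated Gaussian Processes}\label{sec:models}

\begin{Definition}\label{def:models}
We distinguish three types of stationary finite-variance series $X$.
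\begin{enumerate}[label=(\Alph*)]
\item $X(k)=\mu+\sum_{j\in\Z}a_j\varepsilon_{k-j}$ with $\sum_ja_j^2<\infty$. Here $(\varepsilon_j)$ is a stationary martingale difference sequence with $\E\varepsilon_0^2=1$, and $\eta:=\lim_{M\to\infty}M^{-1}\sum_{k=1}^M\varepsilon_k^2$ is a.s.\ positive.
\item $X(k)=G(Y(k))$ and $\liminf_l lv_l>0$. Here $Y$ is a stationary Gaussian series with mean $0$, variance $1$ and autocovariance $r(k)\sim c_rk^{-\alpha}$, where $c_r\ne0$ and $\alpha>0$.
\item $\E X(0)^4<\infty$, $\liminf_l lv_l>0$, and the fourth-order cumulants satisfy
\[
\sup_{h\in\Z}\sum_{|i|,|j|\le n}\big|\cum\big(X(0),X(h),X(i),X(j)\big)\big|=O(nv_n).
\]
\end{enumerate}
For types (B) and (C) we put $\eta=1$.
\end{Definition}

\begin{Remark}
\begin{enumerate}[label=(\Roman*)]
\item In (A), the limit $\eta$ exists a.s.\ and in $\mathcal L^1$ by the ergodic theorem. It equals $1$ for ergodic innovations, in particular for iid ones. Its positivity excludes only a degenerate case: on $\{\eta=0\}$ all innovations vanish a.s., and the path of $X$ is constant.
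\item A stationary Gaussian series with spectral density $f$ has the law of a series of type (A). Take iid normal innovations and the Fourier coefficients of $\sqrt{2\pi f}$.
\item Under \eqref{eq:gamma}, the condition $\liminf_l lv_l>0$ says that $\theta\ge-1$. It always holds under LRD.
\end{enumerate}
\end{Remark}

For type (B), expand $G=\sum_{p\ge0}g_pH_p$ in monic Hermite polynomials. The Hermite rank $q$ is the least $p\ge1$ with $g_p\ne0$. Terms of different degrees are uncorrelated, and
\begin{align}\label{eq:hermite}
\gamma(k)=\sum_{p\ge q}g_p^2\,p!\,r(k)^p\sim g_q^2\,q!\,r(k)^q.
\end{align}
For this type we use two textbook facts \citep[Theorems~3.12 and~5.10]{Jan97}.
\begin{itemize}
\item \emph{Diagram formula.} Let $Y_1,Y_2,\dots$ be finitely many jointly Gaussian standard normal variables. Attach $p_a$ half-edges to vertex $a$. Then $\E\prod_aH_{p_a}(Y_a)$ is the sum, over all pairings of the half-edges without loops, of the product of $\E Y_aY_b$ over the resulting edges $ab$.
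\item \emph{Hypercontractivity.} A polynomial $F$ of degree at most $K$ in jointly Gaussian variables satisfies $\E F^4\le C_K(\E F^2)^2$, where $C_K$ depends only on $K$.
\end{itemize}

\subsection{Variance Plot}

Given $X(1),\dots,X(n)$ and a block length $l\le n$, write $M=n-l+1$ and
\[
T_l(k)=\sum_{i=k}^{k+l-1}X(i),\qquad
\hat\mu_l=\frac1M\sum_{k=1}^M\frac{T_l(k)}l,\qquad
S_l^2=\frac1M\sum_{k=1}^M\Big(\frac{T_l(k)}l-\hat\mu_l\Big)^2.
\]
The variance plot estimator $\est$ is the least squares slope of $\log S_l^2$ on $\log l$ for $l=n_1,\dots,n_2$. If one of these $S_l^2$ vanishes, $\est$ may be given any value. We consider integer windows with
\begin{align}\label{eq:window}
n_1\to\infty,\qquad n_1/n\to0,\qquad n_2/n_1\to m\in(1,\infty).
\end{align}
These include $n_1=n^\delta$ and $n_2=mn_1$, rounded in any way, for every $\delta\in(0,1)$.

\section{Consistency under LRD}\label{sec:cons}

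In our notation, the statement in question reads as follows.

\begin{Claim}[{\citealp[Theorem~3]{ORS}}]
Let $X\in\mathcal C$, $m>1$, $n_1=n^\delta$ and $n_2=mn_1$, where
\begin{align}\label{eq:delta}
0<\delta<\min\Big\{\frac{2|\theta|}{4|\theta|+1},\ \frac{|\theta|}{|\theta|+(|\theta|-1)_++1}\Big\}.
\end{align}
Then $\est\toP\theta$.
\end{Claim}

\begin{Theorem}\label{thm:false}
No sequence of estimators based on $X(1),\dots,X(n)$ is consistent for $\theta$ at every $X\in\mathcal C$. The Claim is false.
\end{Theorem}

\begin{proof}
Let $Y$ and $Y'$ be unit-variance fGNs with Hurst indices $H>H'$, both different from $1/2$. Toss one independent fair coin, and let the whole series $X$ be $Y$ or $Y'$ accordingly. Then $X$ is stationary. Its autocovariance function, its spectral density and its variances $v_l$ are the averages of those of $Y$ and $Y'$. Hence $X\in\mathcal C$ with $\theta=2H-2$, while $Y'\in\mathcal C$ with $\theta'=2H'-2$.

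An estimator that is consistent for $Y'$, when applied to $X$, converges in probability to $\theta'\ne\theta$ on an event of probability $1/2$. So no estimator is consistent for both series. For $\delta$ small enough to satisfy \eqref{eq:delta} with both $\theta$ and $\theta'$, the Claim would provide one.
\end{proof}

\begin{Remark}
The gap lies in Lemma~2 in Appendix~A of \citet{ORS}. There, bounds that \citet{KN11} proved for independent innovations are applied to Wold innovations, which are only uncorrelated. One of these bounds concerns the variance of an average of \emph{squared} block means. That variance involves mixed fourth moments, which uncorrelatedness does not control. Moreover, uncorrelated variables need not stay uncorrelated after truncation.
\end{Remark}

We now state the corrected theorem. Its proof is given in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
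Let $X$ be of type (A), (B) or (C), and assume \eqref{eq:gamma} or, more generally, \eqref{eq:R}. Then $\est\toP\theta$ for every window satisfying \eqref{eq:window}. The same holds if $\est$ is computed from $X+R$, where $R$ is any stationary series with $\Var(\bar R_l)=o(v_l)$.
\end{Theorem}

\begin{Remark}
\begin{enumerate}[label=(\Roman*)]
\item By type (A), the Claim holds whenever the Wold innovations of $X$ are independent, or merely ergodic martingale differences. This covers the whole range of $d$, and \eqref{eq:delta} can be replaced by $0<\delta<1$.
\item The series $R$ may depend on $X$. For example, the theorem covers every series that is the sum of a nonzero, stationary, ergodic, square-integrable martingale difference sequence and a stationary remainder with $\Var(\bar R_l)=o(1/l)$.
\end{enumerate}
\end{Remark}

To detect LRD of an infinite-variance series $Z$, \citet{ORS} apply the variance plot to the bounded series
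\[
Z_\nu(k)=\int_{\mathbb R}\ind\{Z(k)>u\}\,\nu(\mathrm du),
\]
where $\nu$ is a finite measure. They justify this by combining the Claim with their Theorem~4. That application remains valid.

\begin{Corollary}\label{cor:inf}
Let $Y$ be as in (B), and let $Z(k)=g(Y(k))$ with $g$ even and non-decreasing on $[0,\infty)$. Let $\nu$ be a finite measure for which $Z_\nu(0)$ is not a.s.\ constant. Under \eqref{eq:window}, the estimator computed from $Z_\nu$ satisfies $\est\toP\theta=-\min\{2\alpha,1\}$.
\end{Corollary}

\begin{proof}
We have $Z_\nu(k)=G(Y(k))$, where $G$ is bounded, even, non-decreasing on $[0,\infty)$ and not a.e.\ constant. So $g_p=0$ for odd $p$, and $2g_2=\Cov(G(Y(0)),Y(0)^2)>0$. By \eqref{eq:hermite}, $\gamma\ge0$ and $\gamma(k)\sim ck^{-2\alpha}$ with $c>0$. By \eqref{eq:v}, $v_l$ is asymptotic to a positive multiple of $l^{-2\alpha}$, $l^{-1}\log l$ or $l^{-1}$, according as $2\alpha<1$, $2\alpha=1$ or $2\alpha>1$. Thus $Z_\nu$ is of type (B) and satisfies \eqref{eq:R}.
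\end{proof}

For an fGN $Y$ with $H\neq1/2$, the limit is $\max\{4H-4,-1\}$. It exceeds $-1$ exactly when $H>3/4$.

\section{Inconsistency for a Mixing Time Series}\label{sec:mixing}

The series in Theorem~\ref{thm:false} is not ergodic, so one might suspect that the Claim merely omits a standing assumption. The next result, proved in Appendix~\ref{app:mixing}, shows that ergodicity and moments are not enough. Mixing is meant in the sense of ergodic theory.

\begin{Theorem}\label{thm:mixing}
For every $d\in(0,1/2)$ there is a series $X\in\mathcal C$ with $\theta=2d-1>-1$ such that
\begin{enumerate}[label=(\Roman*)]
\item $X$ is a causal function of an iid sequence, hence mixing, and has moments of all orders;
\item $\est\toP-1$ whenever $n_1\sim n^\delta$ and $n_2\sim mn_1$ with $\delta\in(0,1)$ and $m>1$.
\end{enumerate}
\end{Theorem}

Thus the variance plot has the same limit for this LRD series as for white noise. The series is a sum of moving averages of all lengths, each of which is switched on and off at random. The switches leave the covariances unchanged. In a typical sample of size $n$, however, all components longer than $2\log_2n$ are off.

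\section{Discussion}\label{sec:disc}

Convergence of a block variance at a single block length, the subject of Lemma~\ref{lem:single}, is known in many cases. For linear processes, see \citet{KN11} and, for the closely related Bartlett estimator, \citet{ADG09}. \citet{ZLN22} obtain bias and variance expansions for subordinated Gaussian series with LRD, under conditions that include fourth moments. \citet{ZHWW13} treat nonlinear functions of linear processes and deduce the consistency of an estimator based on two block lengths.

The devices in our proof of Lemma~\ref{lem:single} are also standard. Innovations are truncated as in \citet{KN11} and \citet{ORS}. The use of martingale differences for quadratic statistics goes back to \citet{HH72}. Hermite expansions are truncated as in \citet{BM83}. The cumulant condition in (C) follows \citet{GKLT03}, who used it for the Bartlett estimator.

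The step we have not found in the literature is Lemma~\ref{lem:uniform}, the passage from one block length to the whole window. \citet{ORS} add up error probabilities over about $n^\delta$ lengths. This requires a rate for every term and two tuned auxiliary sequences, and it produces the restriction \eqref{eq:delta}. For Bartlett-type statistics, uniformity over a window appears as a hypothesis in \citet[Proposition~2]{BH26} and in \citet[Assumption~A1]{SXS26}; the latter derive it from moment, dependence and rate conditions. Lemma~\ref{lem:uniform} shows that for $S_l^2$ it follows from pointwise convergence, whatever the law of the data. Its pigeonhole step is modelled on a classical proof of the uniform convergence theorem for slowly varying functions \citep[Section~1.2]{BGT}.

Types (A)--(C) give sufficient conditions only, and we do not characterize the series in $\mathcal C$ for which $\est$ is consistent. We obtain no rate of convergence. Finally, Corollary~\ref{cor:inf}, like Theorem~4 of \citet{ORS}, concerns a fixed measure $\nu$ and not one built from empirical quantiles.

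\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The first lemma reduces the problem to a single block length. It assumes neither stationarity nor moments.

\begin{Lemma}\label{lem:uniform}
Let $X(1),X(2),\dots$ be any random variables, let $\theta\in(-2,0)$, and assume \eqref{eq:window}. Suppose that there are positive random variables $c_n$ with
\begin{align}\label{eq:pointwise}
S^2_{\lceil tn_1\rceil}/c_n\toP t^\theta\qquad\text{for each fixed }t>0.
\end{align}
Then $e_l:=\log(S_l^2/c_n)-\theta\log(l/n_1)$ satisfies $\max_{n_1\le l\le n_2}|e_l|\toP0$, and $\est\toP\theta$.
\end{Lemma}

\begin{proof}
The number $D_l=l\sqrt{n-l+1}\,S_l$ is the Euclidean distance of $(T_l(k))_{k=1}^{n-l+1}$ from the constant vectors. This distance is a seminorm, and deleting coordinates cannot increase it. Since $T_{l+h}(k)=T_l(k)+T_h(k+l)$, we get
\begin{align}\label{eq:subadd}
D_{l+h}\le D_l+D_h,\qquad l+h\le n.
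\end{align}

Put $A_l=D_l/(n_1\sqrt{nc_n})$ and $\varphi_l=(l/n_1)^\beta$, where $\beta=1+\theta/2>0$. Fix $\epsilon\in(0,1)$ and an integer $L>m+1$. Call $l\in\{1,\dots,Ln_1\}$ \emph{bad} if $|A_l-\varphi_l|>\epsilon$. By \eqref{eq:pointwise} and bounded convergence, the expected number of bad lengths is
\[
n_1\int_0^L\mathbb P\big(\lceil tn_1\rceil\text{ is bad}\big)\,\mathrm dt=o(n_1).
\]
So, with probability tending to one, fewer than $\lfloor\epsilon n_1\rfloor/3$ lengths are bad. On this event, for large $n$, every $l\in[n_1,n_2]$ admits an $h\in\{1,\dots,\lfloor\epsilon n_1\rfloor\}$ such that none of $h$, $l-h$, $l+h$ is bad. Indeed, each bad length rules out at most three values of $h$. As $\varphi$ is increasing and $\varphi_h\le\epsilon^\beta$, \eqref{eq:subadd} gives
\[
\varphi_l-\epsilon^\beta-2\epsilon\le A_{l+h}-A_h\le A_l\le A_{l-h}+A_h\le\varphi_l+\epsilon^\beta+2\epsilon.
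\]
Since $\epsilon$ is arbitrary and $\varphi_l\ge1$, we have $A_l/\varphi_l\toP1$ uniformly on the window. Hence $e_l=2\log(A_l/\varphi_l)-\log\frac{n-l+1}n\toP0$ uniformly on the window.

Finally, $\est-\theta$ is the least squares slope of $e_l$ on $\log(l/n_1)$. By the Cauchy--Schwarz inequality, its modulus is at most $\max_l|e_l|$ divided by the empirical standard deviation of the regressors. The latter converges to the standard deviation of $\log U$ with $U$ uniform on $[1,m]$, which is positive.
\end{proof}

The second lemma is the law of large numbers at one block length.

\begin{Lemma}\label{lem:single}
Let $X$ be of type (A), (B) or (C) and satisfy \eqref{eq:R}. If $l\to\infty$ and $l/n\to0$, then $\E|S_l^2/v_l-\eta|\to0$.
\end{Lemma}

\begin{proof}
We may assume $\E X(0)=0$. The series $W(k)=T_l(k)/(l\sqrt{v_l})$ has variance $1$; let $\rho$ be its autocovariance function. For $k\ge2l$, the blocks starting at $0$ and at $k$ are at distance at least $k/2$. So \eqref{eq:R} and \eqref{eq:potter} give
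\[
|\rho(k)|\le\sup_{j\ge k/2}|\gamma(j)|/v_l\le C(l/k)^{|\theta|/2}.
\]
Since also $|\rho|\le1$ and $l/M\to0$,
\begin{align}\label{eq:Delta}
\Delta:=\frac1{M^2}\sum_{k,k'=1}^M|\rho(k-k')|\to0.
\end{align}
Now
\[
S_l^2/v_l=Q-\hat\mu_l^2/v_l,\qquad Q:=\frac1M\sum_{k=1}^MW(k)^2,
\]
and $\E\hat\mu_l^2/v_l\le\Delta$. It remains to show that $\E|Q-\eta|\to0$.

For types (A) and (B) we truncate. If $Q'$ is formed like $Q$ from a series $W'$ with $\E(W(k)-W'(k))^2\le\tau^2$ for all $k$, then the Cauchy--Schwarz inequality yields
\begin{align}\label{eq:approx}
\E|Q-Q'|\le\tau(2+\tau).
\end{align}

\medskip\noindent\emph{Type (A).}
Here $W(k)=\sum_jb_{k-j}\varepsilon_j$, where $\sum_jb_j^2=1$ and $\rho(k)=\sum_jb_jb_{j+k}$. Fix $K>0$, and define $W'$ and $\eta'$ by replacing $\varepsilon_j$ with
\[
\varepsilon_j'=\varepsilon_j\ind\{|\varepsilon_j|\le K\}-\E\big[\varepsilon_j\ind\{|\varepsilon_j|\le K\}\,\big|\,\varepsilon_i,\ i<j\big].
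\]
Both $\varepsilon'$ and $\varepsilon-\varepsilon'$ are stationary martingale difference sequences, with $|\varepsilon_j'|\le2K$ and $\E(\varepsilon_j')^2\le1$. So \eqref{eq:approx} holds with $\tau^2=\E[\varepsilon_0^2\ind\{|\varepsilon_0|>K\}]$, and likewise $\E|\eta-\eta'|\le\tau(2+\tau)$.

Put $c_{ij}=M^{-1}\sum_{k=1}^Mb_{k-i}b_{k-j}$. Then $\sum_{i,j}c_{ij}^2=M^{-2}\sum_{k,k'}\rho(k-k')^2\le\Delta$. Expanding the squares, first for finitely many innovations and then in the $\mathcal L^1$ limit, gives
\[
Q'-\eta'=\sum_jb_j^2\Big(\frac1M\sum_{k=1}^M(\varepsilon'_{k-j})^2-\eta'\Big)+2\sum_j\varepsilon_j'\sum_{i<j}c_{ij}\varepsilon_i'.
\]
The brackets in the first sum all have the same $\mathcal L^1$ norm, because $\eta'$ is shift-invariant. This norm tends to zero by the ergodic theorem. The second term is a sum of martingale differences, so its second moment is at most $4(2K)^2\sum_{i<j}c_{ij}^2\le8K^2\Delta\to0$. Hence $\limsup_n\E|Q-\eta|\le2\tau(2+\tau)$. Now let $K\to\infty$.

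\medskip\noindent\emph{Type (B).}
Put $w(i)=(1+|i|)^{-\alpha}$, so that $|r|\le Cw$. We have
\begin{align}\label{eq:Sigma}
\sum_{i,j=1}^lw(i-j)^q\le Cl^2v_l.
\end{align}
Indeed, if $q\alpha>1$, the left side is $O(l)$ and $\liminf_l lv_l>0$. If $q\alpha\le1$, then $w^q$ is not summable, and \eqref{eq:v} and \eqref{eq:hermite} show that the left side is asymptotically proportional to $l^2v_l$.

Fix $K\ge q$, and define $W'$ by replacing $G$ with $\sum_{p=q}^Kg_pH_p$. Since $|r|^p\le|r|^q$ for $p\ge q$, \eqref{eq:Sigma} shows that \eqref{eq:approx} holds with $\tau^2=C\sum_{p>K}g_p^2p!$, where $C$ does not depend on $K$. As $\E Q=1$,
\[
\E|Q-1|\le2\tau(2+\tau)+\sqrt{\Var Q'}.
\]
It therefore suffices to show that $\Var Q'\to0$ for fixed $K$. Constants may now depend on $K$.

Let $k\ge2l$. By the diagram formula, $(l^2v_l)^2\Cov(W'(0)^2,W'(k)^2)$ is a fixed finite linear combination of sums
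\begin{align}\label{eq:diagram}
\sum_{0\le i_1,i_2<l}\ \sum_{k\le i_3,i_4<k+l}\ \prod_{\text{edges }ab}r(i_a-i_b).
\end{align}
Each diagram has four vertices of degree at least $q$. It has $s\ge1$ edges between $\{1,2\}$ and $\{3,4\}$, since the diagrams with $s=0$ make up the product of the expectations. Each of these $s$ edges contributes a factor of modulus at most
\[
Ck^{-\alpha}\le C(l/k)^\alpha\sqrt{w(i_1-i_2)\,w(i_3-i_4)}.
\]
Suppose that $u$ edges join $1$ to $2$ and $u'$ edges join $3$ to $4$. Counting degrees gives $u+s/2\ge q$ and $u'+s/2\ge q$. So the product in \eqref{eq:diagram} has modulus at most $C(l/k)^\alpha w(i_1-i_2)^qw(i_3-i_4)^q$. By \eqref{eq:Sigma},
\[
|\Cov(W'(0)^2,W'(k)^2)|\le C(l/k)^\alpha.
\]
For $0\le k<2l$, the modulus of this covariance is at most $\E W'(0)^4\le C$, by hypercontractivity. Averaging as in \eqref{eq:Delta} gives $\Var Q'\to0$.

\medskip\noindent\emph{Type (C).}
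We have $\E Q=1$ and
\[
\Cov(W(k)^2,W(k')^2)=2\rho(k-k')^2+\cum\big(W(k),W(k),W(k'),W(k')\big).
\]
Sum over $k,k'\le M$ and expand the last term into the cumulants of $(X(i_1),\dots,X(i_4))$, with indices in $\{1,\dots,n\}$. At most $2nl$ pairs $(i_1,i_2)$ occur, and each quadruple occurs at most $l^2$ times. Therefore
\[
\Var Q\le2\Delta+C\,\frac{nl\cdot l^2\cdot nv_n}{M^2\,l^4v_l^2}\le2\Delta+\frac{C}{lv_l}\cdot\frac{v_n}{v_l},
\]
which tends to zero by \eqref{eq:potter} and $\liminf_l lv_l>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:single} with $l=\lceil tn_1\rceil$. Since $v_l/v_{n_1}\to t^\theta$, this gives \eqref{eq:pointwise} with $c_n=\eta v_{n_1}$. As $S_l$ is a seminorm of the data,
\[
\E\big(S_l(X+R)-S_l(X)\big)^2\le\E S_l^2(R)\le\Var(\bar R_l)=o(v_l).
\]
So \eqref{eq:pointwise} holds for $X+R$ as well. Lemma~\ref{lem:uniform} completes the proof.
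\end{proof}

\section{Proof of Theorem \ref{thm:mixing}}\label{app:mixing}

We first construct the series. For $s\ge1$, let $N_s=2^{2^s}$. Take standard normal variables $\xi_j(k)$ and Bernoulli variables $U_s(k)$ with mean $1/(s^2N_s)$, for $j,s\ge1$ and $k\in\Z$, all independent. Define the switches
\[
I_0(k)=1,\qquad I_s(k)=\max_{0\le i<N_s}U_s(k-i),
\]
and put $p_s=\E I_s(0)$. Then $p_0=1$, and $p_s\ge1-e^{-1/s^2}\ge1/(2s^2)$ for $s\ge1$. With $s(j)=\lceil\log_2j\rceil$, let
\begin{align}\label{eq:example}
\zeta_j(k)=\frac{I_{s(j)}(k)}{\sqrt{p_{s(j)}}}\,\xi_j(k),\qquad
X(k)=\sum_{j\ge1}j^{d-3/2}\sum_{h=0}^{j-1}\zeta_j(k-h).
\end{align}
The $\zeta_j(k)$ are orthonormal and $\sum_jj^{2d-2}<\infty$, so the series converges in $\mathcal L^2$. Let $\mathcal G$ be the $\sigma$-field generated by all $U_s(k)$. Given $\mathcal G$, the $\zeta_j(k)$ are independent centred normal variables, possibly degenerate, with variances at most $1/p_{s(j)}\le C\log^2(2j)$.

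\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
By orthonormality,
\[
\gamma(k)=\sum_{j>k}(j-k)j^{2d-3}\sim\frac{k^{2d-1}}{(1-2d)(2-2d)},
\]
and $X$ has the spectral density
\[
f(\lambda)=\frac1{2\pi}\sum_{j\ge1}j^{2d-3}\Big|\sum_{h=0}^{j-1}e^{\mathrm ih\lambda}\Big|^2\ge\frac1{2\pi}.
\]
Hence $X\in\mathcal C$ with $\theta=2d-1$.

(I) The variable $X(k)$ is a fixed function of the iid vectors $(\xi_j(k-h),U_s(k-h))_{j,s\ge1}$, $h\ge0$. Given $\mathcal G$, it is centred normal with variance at most $C\sum_jj^{2d-2}\log^2(2j)<\infty$. So all its moments are finite.

(II) Put $s_n=\lceil\log_2\log_2n\rceil$ and $J=2^{s_n}\le2\log_2n$. Then $j>J$ iff $s(j)>s_n$. If $s(j)=s>s_n$, both $n$ and $j$ are at most $N_s$. So the terms of $X(1),\dots,X(n)$ with $s(j)=s$ together involve at most $3N_s$ of the variables $U_s(k)$. With probability at least $1-3/s^2$, these variables all vanish. Since $\sum_{s>s_n}3/s^2\to0$, the sample is unchanged, with probability tending to one, if we keep only the terms $j\le J$ in \eqref{eq:example}. We do so from now on.

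Fix $t>0$ and let $l=\lceil tn_1\rceil$, so that $J\le l$ for large $n$. The coefficient of $\zeta_j(i)$ in $T_l(k)$ lies in $[0,j^{d-1/2}]$. For all but at most $2j$ values of $i$, it equals $j^{d-1/2}\ind\{k\le i<k+l\}$. Since $j^{2d-1}/p_{s(j)}$ is bounded in $j$,
\[
\E[T_l(k)^2\mid\mathcal G]=\sum_{i=k}^{k+l-1}u(i)+O(J^2),\qquad
u(i):=\sum_{j\le J}j^{2d-1}\frac{I_{s(j)}(i)}{p_{s(j)}}\in[1,CJ].
\]
All implied constants here and below are non-random. Let $V_n=n^{-1}\sum_{i=1}^nu(i)\ge1$, which does not depend on $t$, and let $Q=(Ml)^{-1}\sum_{k=1}^MT_l(k)^2$. All but at most $2l$ of the indices $i\le n$ lie in exactly $l$ of the $M$ blocks, and the others lie in fewer. Hence
\[
\E[Q\mid\mathcal G]=V_n+O(J^2/l+Jl/n).
\]
Given $\mathcal G$, the variables $T_l(k)/\sqrt l$ are centred normal with variance $O(J)$, and they are independent at lags of at least $2l$. Therefore
\[
\Var(Q\mid\mathcal G)=O(J^2l/n),\qquad\E[l\hat\mu_l^2\mid\mathcal G]=O(Jl/n).
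\]
All these error terms tend to zero, because $J=O(\log n)$ and $l\sim tn^\delta$. Thus
\[
lS_l^2-V_n=Q-l\hat\mu_l^2-V_n\toP0.
\]
Since $V_n\ge1$, condition \eqref{eq:pointwise} holds for the series \eqref{eq:example} with exponent $-1$ and $c_n=V_n/n_1$. Lemma~\ref{lem:uniform} gives $\est\toP-1$.
\end{proof}

\end{document}
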